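\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Proof}{\textbf{Proof. }}
\newcommand{\Done}{\hfill$\blacksquare$\par\bigskip}

\begin{document}
\title[A sharp uniqueness threshold for second grade fluids]
{On the sharp logarithmic threshold for the uniqueness of the optimal
control of two-dimensional second grade fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
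We consider the velocity tracking problem for a second grade fluid in a
bounded, simply connected planar domain with Navier slip on the boundary. The
controls range over a closed convex set, bounded by $L$ in $L^2(0,T;H^1)$. We
prove that the optimal control is unique, and satisfies the second-order
sufficient condition, once the cost coefficient exceeds a constant times
$\sqrt{\log(e+L)}$. The previously known threshold is exponential in $L$. Our
constant is bounded uniformly in the viscosity, and it depends on the
admissible set only through its element of least $L^2$ norm. We also show, for
a fluid starting from rest, that the order $\sqrt{\log L}$ is optimal in the
class of admissible sets containing the zero control.
\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem governed by a nonlinear equation is in general not
convex, even when its cost is quadratic. It may have several global solutions,
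and these may jump under small changes of the data \cite{P23}, \cite{CH22}. The
usual remedy is to increase the price $\lambda$ of the control. Since a high
price spoils the tracking of the target, one would like to know how large
$\lambda$ really has to be.

This article addresses the question for second grade fluids, a viscoelastic
model whose thermodynamic foundations are discussed in \cite{DF74}. In two
dimensions, with a Navier slip condition, the equations are globally well posed
for velocities in $H^3$ and forces in $L^2(0,T;H^1)$ \cite{BR03}. They have no
parabolic smoothing, and the tracking cost sees only the $L^2$ norm of the
force. For this reason the admissible controls are required to obey an a priori
bound $\|u\|_{L^2(0,T;H^1)}\le L$.

In this setting, Arada and Cipriano \cite{AC} obtained optimal controls and
first-order optimality conditions. Almeida, Chemetov and Cipriano
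\cite[Theorems 3.2 and 3.3]{ACC} then proved second-order sufficient conditions
and the uniqueness of the optimal control for $\lambda$ above an explicit
threshold. Their work is the closest to ours. The threshold comes from Gronwall
estimates involving the $H^3$ norm of the state. It grows exponentially with
$L$, and it is unbounded as the viscosity tends to zero. Uniqueness for large
cost coefficients was later shown for third grade fluids \cite{TC22} and for
boundary mixing by second grade fluids \cite{K26}; see also \cite{KC25}. We
know of no improvement of the threshold of \cite{ACC}, and of no lower bound for
it.

Here we determine the exact growth of the threshold with $L$. Let $\hat u$ be
the admissible control of least $L^2$ norm, $\hat y$ its state and $y_d$ the
target. Theorems \ref{T:second} and \ref{T:unique} give the second-order
condition, uniqueness and global quadratic growth of the cost under the
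assumption
\begin{equation*}
\lambda>K\,\|y_d-\hat y\|_{L^2}\sqrt{\log(e+L)} .
\end{equation*}
The constant $K$ depends on the domain, the time horizon, the elastic
parameter, and the sizes of the initial velocity and of $\hat u$. It does not
depend on the viscosity. If the zero control is admissible, it does not depend
on the admissible set either. Conversely, for a fluid starting from rest and
every large $L$, Theorem \ref{T:sharp} provides an admissible ellipse centred at
zero and, for every $\lambda\ge0$, a target of norm at most
$C(1+\lambda)/\sqrt{\log L}$ with at least two optimal controls. Hence the
factor $\sqrt{\log(e+L)}$ cannot be replaced by one of smaller order.

The uniqueness proof rests on an exact expansion of the cost, whose remainder is
controlled by the adjoint state. This idea is used in \cite{ACC} and, for
semilinear equations, in \cite{ADH16}. We combine it with the limiting Sobolev
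inequalities of \cite{T67}, \cite{BG80} and with a property of the slip
condition noted in \cite{MRS00}. The counterexample also borrows several ideas.
Bourgain and Li \cite{BL15} superposed many scales to obtain a large Lagrangian
deformation from data that are small in a critical norm. C\'ordoba and
Mart\'{\i}nez-Zoroa \cite{CM23} built forced solutions from layers, each
amplified by the preceding ones. Our layers are localized Kelvin waves
\cite{CC86}, and in the last step they are amplified by the mechanism of Orr
\cite{O07}. The main task is to carry out the construction with a force of size
$\eps$ in $L^2$ and only $O(\eps^{-2})$ dyadic scales.

Section 2 states the problem and derives the estimates for the state and the
adjoint state. The second-order condition and the uniqueness are proved in
Section 3. Section 4 shows that the threshold is sharp.

\section{Formulation of the problem and preliminary results}

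Let $\cO\subset\mathbb R^2$ be a bounded, simply connected domain with smooth
boundary $\Gamma$, unit normal $\mathrm n$ and unit tangent $\tau$. Given
$\alpha,\nu,T>0$, the state equations are
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t\upsilon(y)=\nu\Delta y-\curl\upsilon(y)\times y-\nabla\pi+u,
\quad \dv y=0&\text{in }Q=(0,T)\times\cO,\\[1mm]
y\cdot\mathrm n=0,\qquad(\mathrm n\cdot Dy)\cdot\tau=0
&\text{on }(0,T)\times\Gamma,\\[1mm]
y(0)=y_0&\text{in }\cO,
\end{array}\right.
\end{equation}
where $\upsilon(y)=y-\alpha\Delta y$ and $Dy=\frac12(\nabla y+\nabla y^T)$. We
write $k^\perp=(-k_2,k_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$, so that
$q\times y=q\,y^\perp$ for a scalar $q$.

The norm of $L^p(\cO)$ is $\|\cdot\|_p$ and the scalar product of $L^2(\cO)$ is
$(\cdot,\cdot)$. For $L^2(Q)$ we use $\|\cdot\|_Q$ and $(\cdot,\cdot)_Q$. Let
$H$ be the space of divergence-free $L^2$ fields tangent to $\Gamma$, let
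$\mathbb P$ be the orthogonal projector onto $H$, and set
\begin{gather*}
V=H\cap H^1,\qquad
W=\{y\in V\cap H^2:\ (\mathrm n\cdot Dy)\cdot\tau=0\text{ on }\Gamma\},\\
(y,z)_V=(y,z)+2\alpha(Dy,Dz),\qquad \cU=L^2(0,T;H^1).
\end{gather*}
By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$ norm. In Sections
2 and 3, the constants $C$ depend only on $\cO$, $\alpha$ and $T$.

The operator $\bB y=\mathbb P\upsilon(y)$, with domain $W$, is self-adjoint in
$H$, and
\begin{equation}\label{green}
(\bB y,\phi)=(\upsilon(y),\phi)=(y,\phi)_V,\qquad y\in W,\ \phi\in V.
\end{equation}
By Stokes regularity (see \cite[Section 2]{AC}), $\bB$ is an isomorphism from
$W\cap H^{j+2}$ onto $H\cap H^j$ for $j\ge0$. Its eigenfunctions are smooth and
span a dense subspace of $W\cap H^3$. Since $\bB\ge I$, we have
\begin{equation}\label{sign}
2\alpha(Dy,D\bB y)=\|\bB y\|_2^2-(y,\bB y)\ge0,\qquad y\in W\cap H^3 .
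\end{equation}

We express the nonlinear term through the bracket
$[\phi,z]=\phi\cdot\nabla z-z\cdot\nabla\phi$. If $\phi\in V$ and $z\in W$, then
$[\phi,z]=\nabla^\perp(\phi^\perp\cdot z)$ and $\phi^\perp\cdot z$ vanishes on
$\Gamma$. Hence $[\phi,z]\in H$ and
\begin{equation*}
(\curl\upsilon(y)\times z,\phi)=(\upsilon(y),[\phi,z]),\qquad y\in H^3 .
\end{equation*}
We always assume that $y_0\in W\cap H^3$.

\begin{lemma}[\cite{BR03}, {\cite[Proposition 3.2]{AC}}]\label{L:state}
For each $u\in\cU$ there is a unique $y=S(u)\in L^\infty(0,T;W\cap H^3)$, with
$\partial_ty\in L^2(0,T;V)$ and $y(0)=y_0$, such that
\begin{equation*}
(\partial_ty,\phi)_V+2\nu(Dy,D\phi)+(\upsilon(y),[\phi,y])=(u,\phi),
\qquad\forall\phi\in V .
\end{equation*}
It satisfies
\begin{equation}\label{apriori}
\|y\|_{L^\infty(0,T;V)}\le C(\|y_0\|_V+\|u\|_Q),\quad
\|y\|_{L^\infty(0,T;H^3)}\le C(\|y_0\|_{H^3}+\|u\|_{\cU}).
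\end{equation}
\end{lemma}

As $\cO$ is simply connected, the momentum equation in \eqref{state} is
equivalent to its curl,
\begin{equation}\label{vort}
(\partial_t+y\cdot\nabla+\kappa)\curl\upsilon(y)=\kappa\curl y+\curl u,
\qquad\kappa=\nu/\alpha .
\end{equation}

An \emph{admissible set} is a nonempty, closed and convex set
$\cU_{ad}\subset\cU$ such that
\begin{equation}\label{Uad}
\|u\|_{\cU}\le L,\qquad\forall u\in\cU_{ad}.
\end{equation}
For $y_d\in L^2(Q)$ and $\lambda\ge0$, the control problem is
\begin{equation*}
(\mathcal P)\qquad\underset{u\in\cU_{ad}}{\text{minimize}}\quad
J(u)=\frac12\|S(u)-y_d\|_Q^2+\frac\lambda2\|u\|_Q^2 .
\end{equation*}
The \emph{adjoint state} of $u$ is the function $p\in L^\infty(0,T;W)$, with
$\partial_tp\in L^2(0,T;V)$ and $p(T)=0$, which satisfies, for $y=S(u)$ and all
$\phi\in W$,
\begin{equation}\label{adj}
-(\partial_tp,\phi)_V+2\nu(Dp,D\phi)+(\upsilon(\phi),[p,y])
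+(\upsilon(y),[p,\phi])=(y-y_d,\phi).
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1]{AC}}]\label{T:exist}
The problem $(\mathcal P)$ has a solution. Every solution $u$ and its adjoint
state $p$ satisfy
\begin{equation}\label{vi}
(\lambda u+p,v-u)_Q\ge0,\qquad\forall v\in\cU_{ad}.
\end{equation}
\end{theorem}

In the estimates of \cite{AC}, \cite{ACC} the state enters through its $H^3$
norm. We replace this norm by the weaker one
\begin{equation*}
\cN(y)=\|y\|_{W^{1,\infty}}+\sup\{\|f\,\nabla^2y\|_2:\ \|f\|_{H^1}\le1\}
\le C\|y\|_{H^3},
\end{equation*}
which exceeds the $H^2$ norm only by a logarithmic factor.

\begin{lemma}\label{L:log}
For every $m\ge4$ we have
\begin{align}
\|h\|_\infty&\le C\sqrt m\,(\|h\|_{H^1}+e^{-m}\|h\|_{H^2}),\label{log1}\\
\|fh\|_2&\le C\sqrt m\,\|f\|_{H^1}(\|h\|_2+e^{-m}\|h\|_{H^1}),\label{log2}\\
\cN(y)&\le C\sqrt m\,(\|y\|_{H^2}+e^{-m}\|y\|_{H^3}).\label{log3}
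\end{align}
\end{lemma}

\Proof The bound \eqref{log1} is the inequality of \cite{BG80}: extend $h$ to
$\mathbb R^2$ and split its Fourier integral at the frequency $e^m$. Next,
$\|f\|_m\le C\sqrt m\|f\|_{H^1}$ by \cite{T67}, and H\"older's inequality gives
\begin{equation*}
\|fh\|_2\le\|f\|_m\|h\|_2^{1-4/m}\|h\|_4^{4/m}
\le e^4\|f\|_m(\|h\|_2+e^{-m}\|h\|_4).
\end{equation*}
This proves \eqref{log2}. The two bounds together give \eqref{log3}.\Done

\begin{lemma}\label{L:tri}
Let $z,p\in W$, $y\in W\cap H^3$ and $m\ge4$. Then
\begin{align}
|(\upsilon(z),[z,y])|&\le C\cN(y)\|z\|_V^2,\label{tri1}\\
|(\upsilon(z),[z,p])|&\le C_*\sqrt m\,\|p\|_{H^2}
(\|z\|_{H^1}+e^{-m}\|z\|_{H^2})^2,\label{tri2}
\end{align}
with $C_*=C_*(\cO,\alpha)$. If $p$ is a finite combination of eigenfunctions of
$\bB$ and $\phi=\bB p$, then
\begin{equation}\label{tri3}
|(\upsilon(\phi),[p,y])+(\upsilon(y),[p,\phi])|\le C\cN(y)\|\phi\|_2^2 .
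\end{equation}
\end{lemma}

\Proof For $v\in W$ we have $[z,v]\in V$, so
$(\upsilon(z),[z,v])=(z,[z,v])_V$. The terms $(z,v\cdot\nabla z)$ and
$(Dz,v\cdot\nabla Dz)$ vanish, and therefore
\begin{equation*}
|(\upsilon(z),[z,v])|\le C\int_{\cO}
\Big(|\nabla v|(|z|^2+|\nabla z|^2)+|\nabla^2v||z||\nabla z|\Big)dx .
\end{equation*}
The choice $v=y$ gives \eqref{tri1}. For $v=p$, we apply \eqref{log2} with
$f=\nabla p$ to the first term and \eqref{log1} with $h=z$ to the second. This
gives \eqref{tri2}.

For \eqref{tri3} we may assume, by density, that $y$ is smooth. We first recall
why $[p,y]\in W$ (cf.\ \cite{MRS00}). If a field $v$ is tangent to $\Gamma$, the
trace of $[v,X]$ depends only on the trace of $X$. Differentiating
$v\cdot\mathrm n=0$ along $\Gamma$, we find
$[v,\mathrm n]\cdot\tau=-2(\mathrm n\cdot Dv)\cdot\tau$. Thus $v$ satisfies the
slip condition exactly when $[v,\cdot\,]$ preserves the class of fields normal
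to $\Gamma$. By the Jacobi identity, this property passes from $p$ and $y$ to
$[p,y]$.

Using \eqref{green} twice, we now get
$(\upsilon(\phi),[p,y])=(\phi,\upsilon([p,y]))$. Moreover,
\begin{gather*}
\upsilon([p,y])=p\cdot\nabla\upsilon(y)-y\cdot\nabla\upsilon(p)+\mathcal R,
\qquad|\mathcal R|\le C(|\nabla p||\nabla^2y|+|\nabla^2p||\nabla y|),\\
(\upsilon(y),[p,\phi])=-(p\cdot\nabla\upsilon(y),\phi)
-(\upsilon(y),\phi\cdot\nabla p).
\end{gather*}
The third derivatives of $y$ cancel, and the sum in \eqref{tri3} equals
\begin{equation*}
-(y\cdot\nabla\upsilon(p),\phi)+(\mathcal R,\phi)-(\upsilon(y),\phi\cdot\nabla p).
\end{equation*}
Write $\upsilon(p)=\phi+\nabla\varpi$, where
$\|\nabla\varpi\|_2\le C\|p\|_{H^2}$. Since $(y\cdot\nabla\phi,\phi)=0$ and
$(\nabla(y\cdot\nabla\varpi),\phi)=0$, the first term is
$(\phi\cdot\nabla y,\nabla\varpi)$. Each of the three terms is then at most
$C\cN(y)\|p\|_{H^2}\|\phi\|_2$ in absolute value, and
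$\|p\|_{H^2}\le C\|\phi\|_2$.\Done

We turn to the stability of the state.

\begin{lemma}\label{L:diff}
Let $u_1,u_2\in\cU$, $y_i=S(u_i)$, $w=u_2-u_1$ and $z=y_2-y_1$. Then
$\bB z\in H^1(0,T;H)$ and, for almost every $t$,
\begin{align}
\tfrac d{dt}\|z\|_V&\le C\cN(y_1)\|z\|_V+\|w\|_2,\label{d1}\\
\tfrac d{dt}\|\bB z\|_2&\le C\cN(y_2)\|\bB z\|_2
+C\|y_1\|_{H^3}\|z\|_\infty+\|w\|_2.\label{d2}
\end{align}
\end{lemma}

\Proof For all $\phi\in V$, the difference satisfies
\begin{equation}\label{diff}
(\partial_tz,\phi)_V+2\nu(Dz,D\phi)+(\upsilon(z),[\phi,y_2])
+(\upsilon(y_1),[\phi,z])=(w,\phi).
\end{equation}
Taking $\phi=z$, and using $[z,y_2]=[z,y_1]$ and \eqref{tri1}, we obtain
\eqref{d1}.

The projection of \eqref{state} onto $H$ shows that
$\partial_t\bB z\in L^2(0,T;H)$. Since $\bB z\in L^\infty(0,T;V)$, we may take
$\phi=\bB z$. The viscous term is nonnegative by \eqref{sign}. As
$[\phi,y_2]\in H$, the third term equals
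$(\phi,[\phi,y_2])=(\phi,\phi\cdot\nabla y_2)$. The fourth equals
$(\curl\upsilon(y_1)\times z,\phi)$. This yields \eqref{d2}.\Done

The last lemma of this section bounds the adjoint state and expands the cost.

\begin{lemma}\label{L:adj}
Every $u\in\cU$ has a unique adjoint state $p$, and with $y=S(u)$,
\begin{equation}\label{padj}
\|p\|_{L^\infty(0,T;H^2)}\le
C\exp\Big(C\int_0^T\cN(y)\,dt\Big)\|y-y_d\|_Q .
\end{equation}
If $w\in\cU$ and $z=S(u+w)-y$, then
\begin{equation}\label{expand}
J(u+w)-J(u)=(\lambda u+p,w)_Q+\frac\lambda2\|w\|_Q^2+\frac12\|z\|_Q^2
+\int_0^T(\upsilon(z),[z,p])\,dt .
\end{equation}
\end{lemma}

\Proof Let $p_j$ be the Galerkin approximations of \eqref{adj} in the
eigenbasis of $\bB$. We test with $\bB p_j$. By \eqref{sign} and \eqref{tri3},
\begin{equation*}
-\tfrac d{dt}\|\bB p_j\|_2\le C\cN(y)\|\bB p_j\|_2+\|y-y_d\|_2 ,
\end{equation*}
so $p_j$ satisfies \eqref{padj}. By \eqref{green}, the two trilinear terms of
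\eqref{adj} are bounded by $C\|y\|_{H^3}\|p_j\|_{H^2}\|\phi\|_V$. Hence
$\partial_tp_j$ is bounded in $L^2(0,T;V)$, and a weak limit solves \eqref{adj}
and satisfies \eqref{padj}. For uniqueness, we test the homogeneous equation with
its solution and use \eqref{tri1}.

Now take $\phi=p$ in \eqref{diff}, with $u_1=u$, and $\phi=z$ in \eqref{adj}.
Subtraction gives
\begin{equation*}
\tfrac d{dt}(z,p)_V=(w,p)+(\upsilon(z),[z,p])-(y-y_d,z).
\end{equation*}
The left side has zero integral over $(0,T)$. Inserting the resulting value of
$(y-y_d,z)_Q$ in the expansion of the squares in $J$, we get
\eqref{expand}.\Done

\section{Uniqueness results for the control problem $(\mathcal P)$}

An admissible set is weakly compact in $\cU$, hence closed in $L^2(Q)$. Let
$\hat u$ be its element of least $L^2(Q)$ norm. By convexity,
\begin{equation}\label{proj}
\|u\|_Q^2\ge\|\hat u\|_Q^2+\|u-\hat u\|_Q^2,\qquad\forall u\in\cU_{ad}.
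\end{equation}
We set
\begin{equation*}
\hat y=S(\hat u),\qquad\cD=\|y_d-\hat y\|_Q,\qquad\ell=\log(e+L),
\end{equation*}
and we fix $R_0\ge\|y_0\|_{H^3}+\|\hat u\|_{\cU}$. All the constants denoted by
the letter $K$ depend only on $\cO$, $\alpha$, $T$ and $R_0$.

We first show that the problem is well behaved within an $L^2$ distance of order
$\ell^{-1/2}$ from $\hat u$.

\begin{lemma}\label{L:loc}
There are $K_1,K_2\ge1$ with the following properties. For all $u\in\cU$,
\begin{equation}\label{loc1}
\|S(u)-\hat y\|_Q\le K_2\|u-\hat u\|_Q .
\end{equation}
Let $\delta=(K_1\sqrt\ell)^{-1}$ and
$\cB=\{u\in\cU:\ \|u\|_{\cU}\le L+1,\ \|u-\hat u\|_Q\le\delta\}$. If
$u_1,u_2\in\cB$, then $z=S(u_2)-S(u_1)$ and the adjoint state $p_1$ of $u_1$
satisfy
\begin{gather}
\|z\|_{L^\infty(0,T;H^1)}+e^{-4\ell}\|z\|_{L^\infty(0,T;H^2)}
\le K_2\|u_2-u_1\|_Q,\label{loc2}\\
\|p_1\|_{L^\infty(0,T;H^2)}\le K_2\|S(u_1)-y_d\|_Q.\label{loc3}
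\end{gather}
\end{lemma}

\Proof By \eqref{apriori}, $\cN(\hat y)\le C\|\hat y\|_{H^3}\le CR_0$. So
\eqref{d1}, with $y_1=\hat y$, gives \eqref{loc1}.

Let $\|u\|_{\cU}\le L+1$ and $y=S(u)$. Then $\|y-\hat y\|_{H^3}\le C(R_0+L+1)$.
Consider an interval $[0,t]$ on which $\sqrt\ell\,\|\bB(y-\hat y)\|_2\le1$. On
this interval, \eqref{log3} with $m=4\ell$ gives
\begin{equation}\label{Nbound}
\cN(y)\le\cN(\hat y)+C+C\sqrt\ell\,(e+L)^{-4}(R_0+L+1)\le K_0 .
\end{equation}
We apply \eqref{d2} with $y_1=\hat y$ and $y_2=y$, and we use
$\|y-\hat y\|_\infty\le C\|\bB(y-\hat y)\|_2$. This yields
$\|\bB(y-\hat y)\|_2\le K'\|u-\hat u\|_Q$ on $[0,t]$, with $K'\ge1$. Choose
$K_1=2K'$. If $u\in\cB$, it follows that
$\sqrt\ell\,\|\bB(y-\hat y)\|_2\le\frac12$ on $[0,t]$. By continuity,
\eqref{Nbound} therefore holds almost everywhere in $(0,T)$ for every $u\in\cB$.

Now \eqref{padj} gives \eqref{loc3}, and \eqref{d1} gives the $H^1$ part of
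\eqref{loc2}. By Agmon's inequality
$\|z\|_\infty^2\le C\|z\|_2\|z\|_{H^2}$,
\begin{equation*}
\|S(u_1)\|_{H^3}\|z\|_\infty\le\|\bB z\|_2+C(R_0+L+1)^2\|z\|_2 .
\end{equation*}
Hence \eqref{d2} gives $\|z\|_{L^\infty(0,T;H^2)}\le K''(e+L)^2\|u_2-u_1\|_Q$,
which completes the proof of \eqref{loc2}.\Done

We define $K=\max\{16K_1K_2,\ 8C_*TK_2^3\}$. Our assumption on the cost
coefficient is
\begin{equation}\label{main}
\lambda>K\,\|y_d-\hat y\|_Q\,\sqrt{\log(e+L)} .
\end{equation}
From \eqref{proj} and \eqref{loc1} we have
\begin{equation}\label{far}
J(u)-J(\hat u)\ge\frac\lambda2\|u-\hat u\|_Q^2-K_2\cD\|u-\hat u\|_Q,
\qquad\forall u\in\cU_{ad},
\end{equation}
and \eqref{main} implies $K_2\cD\le\lambda\delta/16$. Suppose that
$u^*\in\cU_{ad}$ satisfies $J(u^*)\le J(\hat u)$, as every optimal control does.
Then $\|S(u^*)-y_d\|_Q\le\cD$ by \eqref{proj}. Thus \eqref{far} and
\eqref{loc3} show that $u^*$ and its adjoint state $p^*$ obey
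\begin{equation}\label{near}
\|u^*-\hat u\|_Q\le\delta/8,\qquad\|p^*\|_{L^\infty(0,T;H^2)}\le K_2\cD .
\end{equation}

\subsection{Sufficient second-order optimality conditions}

Let $z=S'(u)[w]$ be the G\^ateaux derivative of $S$, which exists by
\cite[Proposition 4.5]{AC}. The second derivative of the cost is computed in the
proof of \cite[Theorem 3.2]{ACC}. In our notation,
\begin{equation}\label{hess}
J''(u)[w,w]=\|z\|_Q^2+\lambda\|w\|_Q^2+2\int_0^T(\upsilon(z),[z,p])\,dt .
\end{equation}

\begin{theorem}\label{T:second}
Assume \eqref{Uad} and \eqref{main}, and let $u^*$ solve $(\mathcal P)$. Then
\begin{equation*}
J''(u^*)[w,w]\ge\frac\lambda2\|w\|_Q^2,\qquad\forall w\in\cU .
\end{equation*}
\end{theorem}

\Proof By \eqref{near}, $u^*+\theta w\in\cB$ for small $\theta>0$. We divide
\eqref{loc2} by $\theta$ and let $\theta\to0$. By weak lower semicontinuity,
$z=S'(u^*)[w]$ satisfies \eqref{loc2} with right side $K_2\|w\|_Q$. Then
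\eqref{tri2} with $m=4\ell$, \eqref{near} and \eqref{main} give
\begin{equation}\label{rem}
\int_0^T|(\upsilon(z),[z,p^*])|\,dt
\le2C_*TK_2^3\,\cD\sqrt\ell\,\|w\|_Q^2\le\frac\lambda4\|w\|_Q^2 .
\end{equation}
The claim follows from \eqref{hess}.\Done

\subsection{Global uniqueness of the optimal solution}

\begin{theorem}\label{T:unique}
Let $y_0\in W\cap H^3$, $y_d\in L^2(Q)$ and $\nu>0$, and assume \eqref{Uad} and
\eqref{main}. Then $(\mathcal P)$ has a unique global solution $u^*$, and
\begin{equation}\label{growth}
J(u)\ge J(u^*)+\frac\lambda4\|u-u^*\|_Q^2,\qquad\forall u\in\cU_{ad}.
\end{equation}
Moreover, $u^*$ is the only admissible control that satisfies \eqref{vi} and has
cost at most $J(\hat u)$.
\end{theorem}

\Proof Let $u^*\in\cU_{ad}$ satisfy \eqref{vi} and $J(u^*)\le J(\hat u)$. Such a
control exists by Theorem \ref{T:exist}. All the assertions follow once we prove
\eqref{growth} for it.

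If $u\in\cU_{ad}\cap\cB$, then \eqref{loc2} shows that \eqref{rem} holds with
$w=u-u^*$ and $z=S(u)-S(u^*)$. So \eqref{growth} follows from \eqref{expand} and
\eqref{vi}.

If $u\in\cU_{ad}\setminus\cB$, then $\|u-\hat u\|_Q>\delta$, and \eqref{near}
gives $\|u-u^*\|_Q\le\frac98\|u-\hat u\|_Q$. By \eqref{far},
\begin{equation*}
J(u)-J(u^*)\ge J(u)-J(\hat u)\ge\frac{7\lambda}{16}\|u-\hat u\|_Q^2
\ge\frac{28\lambda}{81}\|u-u^*\|_Q^2 ,
\end{equation*}
which again gives \eqref{growth}.\Done

\section{Sharpness of the uniqueness threshold}

In this section $y_0=0$, and we place the origin inside $\cO$. The positive
constants $c,C$ may now depend on $\nu$ as well as on $\cO,\alpha,T$. The
parameter $\eps>0$ is always small in terms of these data. We write $B_r$ for
the disc $\{|x|<r\}$ and $|M|$ for the operator norm of a matrix. We fix three
smooth functions:
\begin{itemize}
\item $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on
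$[1,\infty)$;
\item $\zeta\in C_c^\infty(-1,1)$, with $0\le\zeta\le1$ and $\zeta=1$ on
$[-\frac12,\frac12]$;
\item $\Psi\in C_c^\infty(B_1)$, with $\Psi(\xi)=\xi_1^2/2$ on $B_{1/2}$.
\end{itemize}

We first build a control of size $\eps$ whose flow is linear near the origin and
stretches the fluid very strongly there. We then show that the state is very
sensitive to a perturbation of this control. Finally, we deduce that
$(\mathcal P)$ has two solutions.

\subsection{Localized shear layers}

\begin{definition}\label{D:conf}
A configuration on a time interval $[0,t_*]$ consists of a smooth function
$\psi$ and a smooth vector field $f$, both supported in $[0,t_*]\times B_1$, a
trace-free matrix $M(t)$ and a radius $r\in(0,1]$, such that $\psi(0)=0$,
\begin{equation}\label{red}
(\partial_t+\nabla^\perp\psi\cdot\nabla+\kappa)\Delta^2\psi=\dv f,
\end{equation}
and $\nabla^\perp\psi=M(t)x$, $f=0$ for $x\in B_r$. Its cost is
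$\int_0^{t_*}\|f\|_{L^2(\mathbb R^2)}^2dt$.
\end{definition}

Equation \eqref{red}, the matrix $M$ and the cost are invariant under the
scaling
\begin{equation}\label{scal}
\psi\mapsto\rho^2\psi(t,x/\rho),\qquad f\mapsto\rho^{-1}f(t,x/\rho).
\end{equation}
We shall enlarge a configuration by inserting the following layers into $B_r$.

\begin{lemma}\label{L:layer}
Let $M(t)$ be smooth and trace-free. Let $k,l$ be independent solutions of
$k'=-M^Tk$, so that $d=|k^\perp\cdot l|$ is a positive constant. Let $\beta(t)$
be smooth, with $|l|\le|k|$ on its support. Set
\begin{equation*}
\xi=(k\cdot x,\,l\cdot x),\qquad\tilde\psi=\beta|k|^{-4}\Psi(\xi).
\end{equation*}
Then
$(\partial_t+(Mx+\nabla^\perp\tilde\psi)\cdot\nabla+\kappa)\Delta^2\tilde\psi
=\dv\tilde f$, where $\tilde f$ is smooth, vanishes unless
$\frac12\le|\xi|<1$, and satisfies
\begin{equation}\label{cost}
\|\tilde f(t)\|_{L^2(\mathbb R^2)}\le
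C\,\frac{|\beta'+\kappa\beta|}{|k|\,d^{1/2}}
+C\Big(|M|+\frac{|\beta|}{|k|^2}\Big)\frac{|\beta|\,d^{1/2}}{|k|^3}.
\end{equation}
\end{lemma}

\Proof Write $l=\mu k+\eta k^\perp$. On the support of $\beta$ we have
$|\mu|\le1$ and $|\eta|=d/|k|^2\le1$. With $M_s=M+M^T$, the equations for $k$
and $l$ give
\begin{equation*}
\mu'=-\eta\,\frac{M_sk\cdot k^\perp}{|k|^2},\qquad
\eta'=\eta\,\frac{M_sk\cdot k}{|k|^2}.
\end{equation*}
Hence $|\mu'|+|\eta'|\le4|M||\eta|$.

On functions of $\xi$, the operators $X=|k|^{-2}k\cdot\nabla$ and
$Y=|k|^{-2}k^\perp\cdot\nabla$ act as $X=\partial_{\xi_1}+\mu\partial_{\xi_2}$
and $Y=\eta\partial_{\xi_2}$. Put $P=X^2+Y^2$ and $\Theta=P^2\Psi$. Then
$\Delta=|k|^2P$ and $\Delta^2\tilde\psi=\beta\Theta$. Since
$(\partial_t+Mx\cdot\nabla)\xi=0$,
\begin{gather*}
(\partial_t+Mx\cdot\nabla+\kappa)\Delta^2\tilde\psi=X(Xg_0)+Y(Yg_0),\\
g_0=(\beta'+\kappa\beta)P\Psi+4\beta(\mu'X+\eta'Y)\partial_{\xi_2}\Psi .
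\end{gather*}
The quadratic term is
\begin{equation*}
\nabla^\perp\tilde\psi\cdot\nabla\Delta^2\tilde\psi
=\frac{\beta^2}{|k|^2}\big(Y(\Theta\,X\Psi)-X(\Theta\,Y\Psi)\big)
=\frac{\beta^2}{|k|^2}(Xg_1+Yg_2),
\end{equation*}
where
\begin{equation*}
g_1=Y\big(X\Psi\,X^3\Psi-\tfrac12(X^2\Psi)^2\big)-\Theta\,Y\Psi,\qquad
g_2=(\Theta-X^4\Psi)\,X\Psi .
\end{equation*}
Every term of $g_1$ and $g_2$ contains the operator $Y$, so
$|g_1|+|g_2|\le C|\eta|$. We take
\begin{equation*}
\tilde f=\frac{k}{|k|^2}\Big(Xg_0+\frac{\beta^2}{|k|^2}g_1\Big)
+\frac{k^\perp}{|k|^2}\Big(Yg_0+\frac{\beta^2}{|k|^2}g_2\Big).
\end{equation*}
This field vanishes for $|\xi|<\frac12$, where $\Psi=\xi_1^2/2$. It satisfies
\begin{equation*}
|k||\tilde f|\le C|\beta'+\kappa\beta|+C(|M|+|\beta||k|^{-2})|\beta||\eta| .
\end{equation*}
The set $\{x:|\xi|<1\}$ has area $\pi/d$, and \eqref{cost} follows.\Done

Let us describe the \emph{insertion} of a layer with $\beta(0)=0$ into a
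configuration $(\psi,f,M,r)$. Let $\bar k$ be an upper bound for $|k|$ on the
support of $\beta$. At these times, $|\xi|<1$ implies $|x|<2\bar k/d$, while
$|x|<1/(3\bar k)$ implies $|\xi|<\frac12$. We rescale $(\tilde\psi,\tilde f)$ by
\eqref{scal}, with $\rho=rd/(2\bar k)$, and add it to $(\psi,f)$. The layer is
then supported in $B_r$, where $\Delta^2\psi=0$ and $f=0$. So the sum is again a
configuration, \emph{the costs add}, and the new matrix and radius are
\begin{equation}\label{insert}
M+\frac{\beta}{|k|^4}\,k^\perp k^T,\qquad\frac{rd}{6\bar k^2}.
\end{equation}

\subsection{A small control with a large deformation}

\begin{lemma}\label{L:flow}
There is $C_0>0$ such that, for all small $\eps$ and $G=\exp(C_0\eps^{-2})$, the
following holds. There exist a control $u^\flat$ vanishing for $t<T/2$, a time
$T_*\in(T/2,T]$ and a smooth trace-free matrix $M(t)$ on $[T/2,T_*]$ such that
\begin{enumerate}
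\item[(i)] $\|u^\flat\|_Q\le C\eps$ and $\|u^\flat\|_{\cU}\le G$;
\item[(ii)] for $t\in[T/2,T_*]$, the state $y=S(u^\flat)$ equals $M(t)x$ on
$B_{1/G}\subset\cO$, and $|M(t)|+\|y(t)\|_{H^4}\le G$;
\item[(iii)] the evolution matrix $F(t,t')$ of the system $x'=M(t)x$ satisfies
$|F(t,t')|\ge\exp(\eps^{-3}/2)$ for some $t'<t$ in $[T/2,T_*]$.
\end{enumerate}
\end{lemma}

\Proof We start from the zero configuration on $[0,T/2]$, with $r=1$.

\medskip
\emph{Step 1. A strain made of many weak layers.} Throughout this step the
matrix has the form $M=\operatorname{diag}(A,-A)$ with $A(t)\ge0$. We write
$s(t)=\int_0^tA$, always for the current configuration. Let
\begin{equation*}
N=\lfloor\eps^{-1/11}\rfloor,\qquad t_j=\frac{Tj}{2(j+1)} .
\end{equation*}
We proceed in rounds $j=1,\dots,N$. Round $j$ starts with $s(t_j)\ge j-1$. As
long as $s(t_{j+1})<j$, we insert, at one common scale, the two layers
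$\tilde\psi^\pm$ given by
\begin{gather*}
k^\pm=(e^{j-s},\pm e^{s-j}),\qquad l^\pm=j^{-18}k^\mp,\qquad
\beta^\pm=\mp\beta,\\
\beta=\eps^2j^7e^{-\kappa t}\chi(s+t/t_1).
\end{gather*}
They have the same $d=2j^{-18}$ and the same $|k|^2=2\cosh(2(s-j))$. Their
mutual interaction is the divergence of
\begin{equation*}
\Delta^2\tilde\psi^+\,\nabla^\perp\tilde\psi^-
+\Delta^2\tilde\psi^-\,\nabla^\perp\tilde\psi^+ .
\end{equation*}
We add this field to $f$. It is supported in the old disc $B_r$, vanishes in the
new one, and has $L^2$ norm at most $C\beta^2d^{-1/2}$. In \eqref{insert} the
off-diagonal entries of the two layers cancel. So $M$ keeps its form, and $A$
increases by $2\beta|k|^{-4}\in[0,\eps^2j^7]$.

If $s(t_{j+1})<j$, then $j-1\le s\le j$ and $\chi(s+t/t_1)=1$ on
$[t_j,t_{j+1}]$. This interval has length at least $cj^{-2}$. Each pair
therefore increases $s(t_{j+1})$ by at least $c\eps^2j^5$, and round $j$ ends
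after at most $C\eps^{-2}j^{-5}$ pairs. It increases $A$ by at most $Cj^2$.
Consequently $A+s\le Cj^3$ up to the end of round $j$.

On the support of $\beta'+\kappa\beta$ we have $s\le1$, hence $|k|\ge e^{j-1}$.
By \eqref{cost} and $\eps^2j^{22}\le1$, the field added to $f$ by one pair has,
at every time, $L^2$ norm at most
\begin{equation*}
C\eps^2j^7\big(j^{12}e^{-j}+j^{-6}+\eps^2j^{16}\big)\le C\eps^2j .
\end{equation*}
By \eqref{insert}, one pair increases $\log(1/r)$ by at most $Cj^3$. After all
the rounds,
\begin{equation}\label{budget}
\text{cost}\le C\sum_{j}\frac{\eps^4j^2}{\eps^2j^5}\le C\eps^2,\qquad
\log\frac1r\le C\sum_j\frac{j^3}{\eps^2j^5}\le C\eps^{-2}.
\end{equation}

From now on $A$ and $s$ are fixed. We have $A\le CN^3\le\eps^{-1}$ and
$s(T/2)\ge N$. Let $t_*$ be the first time at which $s=N$, and restrict the
configuration to $[0,t_*]$. Note that $t_*\ge N\eps$. The function $a=e^{s-N}$
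satisfies $a\le1$ on $[0,t_*]$, and $a\ge e^{-1}$ on $I=[t_*-\eps,t_*]$.

\medskip
\emph{Step 2. A strong shear.} We insert the layer with
\begin{equation*}
k=(1/a,0),\qquad l=e^{-N}(0,a),\qquad
\beta=\beta_0:=\eps^{-42}e^{-\kappa t}\chi(s).
\end{equation*}
Here $d=e^{-N}$, and $|k|\ge e^{N-1}$ on the support of
$\beta_0'+\kappa\beta_0$. The right side of \eqref{cost} is thus at most
$C\eps^{-84}e^{-N/2}\le\eps$. The radius is multiplied by $e^{-3N}/6$, and the
matrix becomes
\begin{equation*}
M_0=\begin{pmatrix}A&0\\ \beta_0a^2&-A\end{pmatrix}.
\end{equation*}

\medskip
\emph{Step 3. A train of short pulses.} On $I$ define
$h(t)=\int_{t_*-\eps}^t\beta_0a^4$, so that $c\eps^{-42}\le h'\le\eps^{-42}$.
Let $n=\lceil\eps^{-3}\rceil$ and $\Lambda=h(t_*)/(2n)$. Then
$c\eps^{-38}\le\Lambda\le\eps^{-38}$. With $h_i=(2i-1)\Lambda$, the sets
$I_i=\{t\in I:|h-h_i|\le\Lambda\}$, $1\le i\le n$, are consecutive intervals that
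fill $I$. On $I_i$ we consider the layer with
\begin{equation*}
k^i=\Big(\frac{h_i-h}a,\,a\Big),\qquad l=\eps^{57}\Big(\frac1a,\,0\Big),\qquad
\beta_i=-\eps^{-5}e^{-\kappa t}\zeta\Big(\frac{h-h_i}\Lambda\Big).
\end{equation*}
Both vectors solve $k'=-M_0^Tk$, and $d=\eps^{57}$. Also $|l|\le|k^i|$, and
$|k^i|^2$ is comparable to $1+(h-h_i)^2$. These layers have disjoint supports in
time. We can therefore insert all of them at one common scale, with
$\bar k=C\Lambda$. This increases $\log(1/r)$ by at most $C\log(1/\eps)$.

We have $|\beta_i'+\kappa\beta_i|\le C\eps^{-9}$, and $|k^i|\ge c\eps^{-38}$ on
the support of this function. Moreover, $|M_0|\le C\eps^{-42}$ and
$\int_{I_i}|k^i|^{-6}dt\le C\eps^{42}$. By \eqref{cost}, the cost of the whole
train is at most
\begin{equation*}
C|I|\,\eps^{-18}\eps^{76}\eps^{-57}
+Cn\,\eps^{-84}\eps^{-10}\eps^{57}\eps^{42}\le C\eps^2 .
\end{equation*}
Hence the final bounds in \eqref{budget} remain valid.

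On $I_i$ the final matrix is $M=M_0-\gamma_i(k^i)^\perp(k^i)^T$, where
$\gamma_i=|\beta_i||k^i|^{-4}$. We have $\int_{I_i}\gamma_i\,dt\ge c\eps^{37}$,
and so $2\Lambda\int_{I_i}\gamma_i\,dt\ge1$. Let $x'=Mx$ and $Z=x_1/a$. On $I_i$
the number $\omega_i=k^i\cdot x$ is constant, and $Z'=\gamma_i\omega_i$. At the
common endpoint of $I_i$ and $I_{i+1}$ we have
$\omega_{i+1}=\omega_i+2\Lambda Z$. Start from $x=(0,1/a)$ at the time
$t_*-\eps$, so that $Z=0$ and $\omega_1=1$. By induction, $Z\ge0$ and
$\omega_{i+1}\ge2\omega_i$. Therefore
\begin{equation}\label{stretch}
\frac{|x(t_*)|}{|x(t_*-\eps)|}\ge c\,\eps^{38}2^n\ge\exp(\eps^{-3}/2).
\end{equation}

\medskip
\emph{Step 4. The control.} We have used at most $\eps^{-C}$ layers. For each of
them, on its time support, $|M|+|\beta|+|\beta'|\le\eps^{-C}$ and
$e^{-1}\le|k|\le\exp(C\eps^{-2})$, and its scale lies between
$\exp(-C\eps^{-2})$ and $1$. By the explicit formulas in Lemma \ref{L:layer},
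the spatial derivatives of $\psi$, $\partial_t\psi$ and $f$ of order at most five
are bounded by $\exp(C\eps^{-2})$.

Let $y=\nabla^\perp\psi$. The scaling \eqref{scal} multiplies the $L^2$ norm of
$\partial_ty+y\cdot\nabla y$ by $\rho^2$. We apply it once more, to the whole
configuration, with $\rho=\exp(-C\eps^{-2})$ and $C$ large. Then $\psi$ and $f$
are compactly supported in $\cO$, and $\partial_ty+y\cdot\nabla y$ has space-time
$L^2$ norm at most $\eps$. We have
$\curl\upsilon(y)=\Delta\psi-\alpha\Delta^2\psi$ and $\curl f^\perp=\dv f$. So
\eqref{red} says that $y$ solves \eqref{vort} with the force
\begin{equation*}
u^\flat=\partial_ty+y\cdot\nabla y-\alpha f^\perp .
\end{equation*}
We translate time by $T/2$, set $T_*=T/2+t_*$, and extend $u^\flat$ by zero
outside $[T/2,T_*]$. By uniqueness, $S(u^\flat)=y$ on $[T/2,T_*]$. The assertions
follow from \eqref{budget}, \eqref{stretch} and the derivative bounds, if $C_0$
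is large enough.\Done

\subsection{Sensitivity of the state}

We now perturb $u^\flat$ by creating two thin adjacent strips in which
$\curl\upsilon$ has opposite signs. This requires very little force, and the flow
then pulls the strips apart.

\begin{lemma}\label{L:sens}
For all small $\eps$ there is $w\in\cU$, vanishing for $t<T/2$, such that
$\|w\|_Q\le\eps$, $\|w\|_{\cU}\le\exp(C\eps^{-2})$ and
\begin{equation*}
\|S(u^\flat+\theta w)-S(u^\flat)\|_Q\ge\theta
\qquad\text{for all sufficiently small }\theta>0 .
\end{equation*}
\end{lemma}

\Proof Let $r=1/G$ and $R=G^{10}$. By Lemma \ref{L:flow} (iii) and continuity,
there is a shortest interval $[t',t'']\subset[T/2,T_*]$ with $|F(t'',t')|=R$. On
its subintervals, $F$ has norm at most $R$. The same holds for $F^{-1}$, because
$\det F=1$. Since $|M|\le1/r$, we have $t''-t'\ge r\log R\ge2r$.

Choose orthonormal vectors $v_1,v_2$ with $|F(t'',t')v_1|=R$ and
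$|F(t'',t')v_2|=1/R$. For $t\in[t',t'']$ set
\begin{equation*}
E_1(t)=\frac r{4R}F(t,t')v_1,\qquad E_2(t)=\frac r4F(t,t')v_2 .
\end{equation*}
Both vectors have length at most $r/4$. For $E_2$ this follows from
$F(t,t')=F(t'',t)^{-1}F(t'',t')$. They span a parallelogram of area
$\mathfrak a=r^2/(16R)$, and
\begin{equation}\label{ends}
|E_1|\le\frac rR\ \text{ on }[t',t'+r],\qquad
|E_1|\ge\frac r{4e}\ \text{ on }[t''-r,t''].
\end{equation}
Fix $\Sigma\in C_c^\infty(B_1)$ with integral one, and let
$\vartheta(t)=\chi((t-t')/r)$. In the coordinates $x=\xi_1E_1+\xi_2E_2$, define
\begin{equation*}
\sigma=\frac{e^{-\kappa t}}{\mathfrak a}\,\partial_{\xi_1}\Sigma(\xi),\qquad
w_0=\vartheta'\,\frac{e^{-\kappa t}}{\mathfrak a}\,\Sigma(\xi)\,E_1^\perp,
\end{equation*}
with $w_0=0$ outside $[t',t'+r]$. The function $\sigma$ is supported in
$B_{r/2}$, where $y=S(u^\flat)$ equals $Mx$. Hence
\begin{equation*}
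(\partial_t+y\cdot\nabla+\kappa)\sigma=0,\qquad\|\sigma\|_1\le C,\qquad
\curl w_0=\vartheta'\sigma .
\end{equation*}
By \eqref{ends} and $|\nabla_x\xi|\le CR/r$,
\begin{equation}\label{w0}
\|w_0\|_Q\le C(rR)^{-1/2}=CG^{-9/2},\qquad\|w_0\|_{\cU}\le G^C .
\end{equation}

Take $\theta>0$ so small that $\theta\|\nabla\sigma\|_2\le1$ on $[t',t'']$. Let
\begin{equation*}
\tilde y=S(u^\flat+\theta w_0),\qquad z=\tilde y-y,\qquad
\varrho=\curl\upsilon(z)-\theta\vartheta\sigma .
\end{equation*}
Then $\varrho(t')=0$, and \eqref{vort} gives, on $[t',t'']$,
\begin{equation*}
(\partial_t+\tilde y\cdot\nabla+\kappa)\varrho
=\kappa\curl z-z\cdot\nabla\big(\curl\upsilon(y)+\theta\vartheta\sigma\big).
\end{equation*}
The field $\tilde y$ is Lipschitz in space, divergence-free and tangent to
$\Gamma$. The $L^1$ estimate for transport equations and Lemma \ref{L:flow} (ii)
yield
\begin{equation}\label{L1}
\|\varrho(t)\|_1\le C\int_{t'}^t\big(\|z\|_V+G\|z\|_2\big).
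\end{equation}
Write $z=\nabla^\perp\varphi$ with $\varphi=0$ on $\Gamma$. Since
$\|\varphi\|_\infty\le C\|z\|_4$,
\begin{equation*}
\|z\|_V^2=-(\curl\upsilon(z),\varphi)
\le C\|\curl\upsilon(z)\|_1\|z\|_2^{1/2}\|z\|_V^{1/2}.
\end{equation*}
It follows that
\begin{equation*}
\|z\|_V\le C\|\curl\upsilon(z)\|_1^{2/3}\|z\|_2^{1/3}
\le CG^{-1}(\|\varrho\|_1+\theta)+CG^2\|z\|_2 .
\end{equation*}
We insert this in \eqref{L1}. Gronwall's lemma gives
\begin{equation}\label{rho}
\|\varrho(t)\|_1\le C\theta G^{-1}+CG^2\|z\|_Q,\qquad t\in[t',t''].
\end{equation}

Choose a time $t\in[t''-r,t'']$ with $\|z(t)\|_2\le G^{1/2}\|z\|_Q$. At this
time $\vartheta=1$. The test function
$\phi(x)=|E_1|^{-2}(E_1\cdot x)\,\zeta(|x|/r)$ satisfies $\|\phi\|_\infty\le C$
and $\|\phi\|_{H^3}\le CG^2$, by \eqref{ends}. On the support of $\sigma$ it
equals $\xi_1$ plus a multiple of $\xi_2$, so $(\sigma,\phi)=-e^{-\kappa t}$.
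Moving the derivatives onto $\phi$ and using \eqref{rho}, we obtain
\begin{equation*}
\theta e^{-\kappa T}\le|(\varrho,\phi)|+|(\curl\upsilon(z),\phi)|
\le C\theta G^{-1}+CG^{5/2}\|z\|_Q .
\end{equation*}
For small $\eps$ this gives $\|z\|_Q\ge\theta G^{-3}$. In view of \eqref{w0},
the control $w=G^3w_0$ has the required properties.\Done

\subsection{Nonuniqueness of the optimal solution}

\begin{theorem}\label{T:sharp}
Let $y_0=0$. There are constants $L_0$ and $C$, depending only on
$\cO,\alpha,\nu,T$, with the following property. For every $L\ge L_0$ there is a
filled two-dimensional ellipse $\cU_{ad}\subset\cU$, centred at $0$ and
satisfying \eqref{Uad}, such that for every $\lambda\ge0$ the problem
$(\mathcal P)$ has at least two global solutions, with different states, for some
target with
\begin{equation*}
\|y_d\|_Q\le\frac{C(1+\lambda)}{\sqrt{\log L}} .
\end{equation*}
\end{theorem}

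\Proof We use the first half of the time interval to add an arbitrary linear
function to the cost. Let $v\ne0$ be the field $\nabla^\perp$ of a radial
function in $C_c^\infty(\cO)$. Then $\curl\upsilon(v)\times v$ is a gradient.
Let $\gamma_1,\gamma_2\in C_c^\infty(0,T/2)$ be translates of each other with
disjoint supports, and set
\begin{equation*}
y_i=\gamma_iv,\qquad u_i=\gamma_i'\,\upsilon(v)-\nu\gamma_i\Delta v .
\end{equation*}
We normalize so that $\|y_i\|_Q=1$. With $u^\flat$ and $w$ from Lemmas
\ref{L:flow} and \ref{L:sens}, define
\begin{equation*}
u(\xi)=\xi_1(\eps u_1+u^\flat)+\xi_2(\eps u_2+w),\qquad
\cU_{ad}=\{u(\xi):\ |\xi|\le2\}.
\end{equation*}
This set is bounded in $\cU$ by $\exp(C_1\eps^{-2})$. We take
$\eps=(C_1/\log L)^{1/2}$, so that \eqref{Uad} holds. The fluid is back at rest
at the time $T/2$, and hence
\begin{equation}\label{split}
S(u(\xi))=\eps(\xi_1y_1+\xi_2y_2)+Y(\xi),\qquad Y(\xi)=S(\xi_1u^\flat+\xi_2w).
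\end{equation}
The function $Y(\xi)$ vanishes for $t<T/2$. It depends continuously on $\xi$ by
\eqref{d1}, and $\|Y(\xi)\|_Q\le C_2\eps$ by \eqref{apriori}.

By Lemma \ref{L:sens}, there is $\theta\in(0,1]$ such that
$z=Y(1,\theta)-Y(1,0)$ satisfies $\|z\|_Q\ge\theta$. For $b\in\mathbb R^2$
consider the target
\begin{equation*}
y_d=g+\eps^{-1}(b_1y_1+b_2y_2),\qquad
g=(C_2+1+\lambda)\,\eps\,\frac z{\|z\|_Q}.
\end{equation*}
Up to a constant, $J(u(\xi))$ equals $\Phi(\xi)-b\cdot\xi$, where
\begin{equation*}
\Phi(\xi)=\frac{\eps^2}2|\xi|^2+\frac\lambda2\|u(\xi)\|_Q^2
+\frac12\|Y(\xi)\|_Q^2-(Y(\xi),g)_Q .
\end{equation*}
On the disc $|\xi|\le2$ we have $|\Phi|\le C(1+\lambda)\eps^2$. The first two
terms of $\Phi$ form a quadratic form with coefficients bounded by
$C(1+\lambda)\eps^2$. Therefore
\begin{align}
\Phi(1,\theta)-\Phi(1,0)
&\le C(1+\lambda)\eps^2\theta+C_2\eps\|z\|_Q-(z,g)_Q\notag\\
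&\le(1+\lambda)(C\eps^2-\eps)\,\theta .\label{drop}
\end{align}

Let $\Phi^c$ be the convex envelope of $\Phi$ on the disc. We choose for $b$ a
subgradient of $\Phi^c$ at $\xi^*=(1,0)$. This point lies at distance one from
the boundary of the disc, so $|b|\le2\max|\Phi|\le C(1+\lambda)\eps^2$. Thus
$\|y_d\|_Q\le C(1+\lambda)\eps$, which is the stated bound.

By Carath\'eodory's theorem, $(\xi^*,\Phi^c(\xi^*))$ is a convex combination, with
positive weights, of finitely many points of the graph of $\Phi$. Each of them
lies on the supporting plane of slope $b$, and so gives a minimizer of
$\Phi(\xi)-b\cdot\xi$. If the minimizer were unique, it would be $\xi^*$. We
would then have
\begin{equation*}
\Phi(1,\theta)-\Phi(1,0)\ge b_2\theta\ge-C(1+\lambda)\eps^2\theta .
\end{equation*}
This contradicts \eqref{drop} when $\eps$ is below a bound independent of
$\lambda$. So there are at least two minimizers, and their states differ by
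\eqref{split}.\Done

To compare the two results, let $y_0=0$ and fix $\cO,\alpha,\nu,T$. Denote by
$\lambda_*(L)$ the infimum of the numbers $\lambda_0\ge0$ such that
$(\mathcal P)$ has a unique global solution whenever $\lambda>\lambda_0$,
$\|y_d\|_Q\le1$, and $\cU_{ad}$ is an admissible set that contains $0$ and
satisfies \eqref{Uad}.

\begin{corollary}
There are $c,C>0$ such that, for all large $L$,
\begin{equation*}
c\sqrt{\log L}\le\lambda_*(L)\le C\sqrt{\log L}.
\end{equation*}
\end{corollary}

\Proof Here $\hat u=0$ and $\hat y=0$, so Theorem \ref{T:unique} gives the upper
bound. For the lower bound, apply Theorem \ref{T:sharp} with $\lambda$ chosen so
that $C(1+\lambda)=\sqrt{\log L}$, where $C$ is the constant of that
theorem.\Done

We close with two remarks on the scope of these results. The lower bound concerns
the worst admissible set of size $L$. A particular set, such as a ball of $\cU$,
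may have a smaller threshold. Also, above its exponential threshold, the argument
of \cite{ACC} excludes any second solution of the first-order optimality system.
Under \eqref{main} we exclude those of cost at most $J(\hat u)$, which include
all optimal controls, and we make no claim about stationary controls of higher
cost.

\end{document}
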